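\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\Stab}{\mathcal{A}^{\mathrm{st}}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Kop}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

\title{Stabilizing an Arbitrary Bandit or\\ Reinforcement Learning Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

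\begin{document}
\maketitle

\begin{abstract}
A sequential experiment is stable, in the sense of Lai and Wei, if its Gram matrix is close in ratio to a non-random matrix. Khamaru and Zhang proved that UCB is stable, and asked whether other algorithms have stable analogues with similar regret. We show that every bandit or episodic reinforcement learning algorithm has one. The construction treats the algorithm as a black box and restarts it after each observation with a probability determined by the leverage of that observation. With $d$ features and $T$ rounds, the lightly regularized Gram matrix is then non-random up to relative error $O(\eps)$ in each direction, in every stationary environment, and the regret in each environment grows by a factor $O(d^2\log^2 T/\eps^2)$. Classical Wald intervals computed from all of the data are asymptotically valid. We also prove a matching lower bound. On some problems every stable algorithm, black-box or not, must pay this factor.
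\end{abstract}

\section{Introduction}
\label{sec:intro}

Bandit and reinforcement learning (RL) algorithms are increasingly used to run experiments. They earn high reward by letting early outcomes decide what is measured later. The design of the experiment thereby becomes random, and it can be very random. In two replications of one protocol, a treatment may be given to ten participants in the first and to ten thousand in the second. Standard errors then differ by orders of magnitude, and the usual normal approximations can fail.

Lai and Wei~\cite{laiwei} identified the condition that removes both problems: the Gram matrix should be asymptotically equivalent to a non-random matrix. Khamaru and Zhang~\cite{kz} showed that the Upper Confidence Bound (UCB) algorithm has this \emph{stability} property in multiarmed bandits. They closed by asking whether other popular algorithms are stable, or at least have stable analogues whose regret is not much larger, and they pointed to reproducible RL as the larger goal.

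This paper answers the question about stable analogues for all algorithms at once. We give a single procedure that stabilizes any algorithm in any stationary episodic environment. We then show that its cost in regret is the smallest possible at this level of generality.

\subsection{Related Work}

We review the algorithms known to be stable, and then other approaches to inference and reproducibility.

\subsubsection{Stability of particular algorithms}

Kalvit and Zeevi~\cite{kalvit} found the limiting allocation of UCB with two arms. Khamaru and Zhang~\cite{kz} treated $K$ arms with general gaps, and Han, Khamaru and Zhang~\cite{hkz} gave finite-sample versions. LinUCB has been analyzed on the unit ball~\cite{ftw} and in the small-gap regime~\cite{ltx}.

Other standard algorithms are unstable. Thompson sampling is unstable when several arms are optimal~\cite{han}, and the policy of contextual LinUCB need not converge when its model is misspecified~\cite{guoxu}. Stable replacements have been designed one at a time. They include Thompson sampling with inflated variance or added optimism~\cite{hpk,yanzhong}, regularized mirror descent~\cite{mirror}, and a regularized EXP4 algorithm for linear contextual bandits~\cite{pk}. Each proof relies on the specific update rule.

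Stability is not free. Chen and Lu~\cite{chenlu} showed that in multiarmed bandits the product of the worst-case regret and the worst-case standard deviation of the pull counts is at least of order $T^{3/2}$. Wang, Ye and Zhong~\cite{wyz} studied how this trade-off depends on the number of arms.

\subsubsection{Inference and reproducibility without stability}

When the design is unstable, one can use self-normalized bounds~\cite{abbasi}, or replace the classical estimator by a debiased or reweighted one~\cite{deshpande,hadad,zjm}. Shen et al.~\cite{shen} show that a directional form of stability suffices for efficient inference on a given target. These methods concern the analysis of the data and leave the design as it is. Replicable bandit algorithms~\cite{esfandiari,deb} do control the design, by requiring two executions with a shared random seed to choose the same actions. Stability asks for less agreement, since only the Gram matrices must match, but it allows no shared seed.

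\subsection{Failure of independent repetitions: A closer look}
\label{sec:closer}

The obvious way to stabilize an algorithm is to run it $M$ times independently, for $h=T/M$ rounds each, and appeal to the law of large numbers. This does not work.

Consider two Bernoulli arms and the following rule: pull each arm once, then commit to arm $2$ if it paid and to arm $1$ otherwise. Let $M\to\infty$ with $M=o(\sqrt T)$, and let arm $2$ have mean $1/M$. Its total number of pulls satisfies
\[
n_{2,T}=M+(h-2)\cdot\mathrm{Binomial}(M,1/M),\qquad\text{so that}\qquad \frac{n_{2,T}}{h}\dto\mathrm{Poisson}(1).
\]
A few rare runs supply almost all the data on arm $2$. Raising $M$ to order $\sqrt T$ is no remedy, because that turns a regret bound of order $\sqrt T$ into one of order $T^{3/4}$. This leads to the question:
\begin{center}
\emph{Can one stabilize an algorithm without knowing anything about it,\\ and at only a logarithmic cost?}
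\end{center}
The example suggests interrupting a run once it contributes too much in some direction, compared with the data already collected. But interruptions make the runs dependent, and the feedback is positive. A direction that gains extra data early is allowed to gain more later. The main point of this paper is that, for a suitable random interruption rule, this feedback never amplifies a fluctuation on average.

\subsection{Contributions}

Let $d$ be the number of features and $\eps$ the desired relative accuracy. We prove the following.
\begin{itemize}
\item[(a)] Random restarts make every algorithm stable, with a finite-sample bound that is uniform over algorithms and environments. In each environment the regret grows by a factor $O(d^2\log^2T/\eps^2)$. A regret bound of order $\sqrt T$ grows only by a factor $O(d\log T/\eps)$.
\item[(b)] Ordinary least squares on the full data set, with the usual sandwich variance, then gives asymptotically valid confidence intervals. This covers multiarmed bandits, contextual bandits and episodic Markov decision processes (MDPs).
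\item[(c)] The factor $d^2\log^2T/\eps^2$ is optimal in $d$, $T$ and $\eps$ simultaneously. The lower bound applies to all stable algorithms, however they are constructed.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:setup} describes the model and the procedure. Section~\ref{sec:main} states the stability theorem and its statistical consequences, and Section~\ref{sec:lower} states the lower bound. The theorems are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} lists open problems. The appendices prove the corollaries and two elementary lemmas.

\section{Problem set up}
\label{sec:setup}

We use the general model of interactive decision making from~\cite{dmso}. In round $t=1,\dots,T$, an algorithm chooses a decision $\pi_t$ based on its past observations and its private randomness. It then sees an outcome $Y_t\sim P(\cdot\mid\pi_t)$. The unknown Markov kernel $P$ is the \emph{environment}, and $Z_t=(\pi_t,Y_t)$ is the \emph{observation}. All spaces are standard Borel and all functions are measurable. Each decision has a gap $\Delta_P(\pi)\ge0$, usually the optimal expected reward minus the expected reward of $\pi$. The regret of an algorithm $\Alg$ is
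\[
\Reg_T(\Alg,P)=\E\sum_{t=1}^T\Delta_P(\pi_t).
\]
The experimenter specifies a map $\Phi$ from observations to positive semidefinite $d\times d$ matrices, with $\tr\Phi(z)\le1$. The object to be stabilized is the Gram matrix
\[
G_T=\sum_{t=1}^T\Phi(Z_t).
\]

In a multiarmed bandit, $\pi$ is an arm and $\Phi$ is the projection on the corresponding coordinate, so $G_T$ is the diagonal matrix of pull counts. In a contextual bandit with i.i.d.\ contexts, $\pi$ is a policy, $Y$ consists of the context, action and reward, and $\Phi=xx^\top$ for the feature vector $x$ of the context and action. In an episodic MDP, a round is an episode and $\Phi=\sum_i x_ix_i^\top$ sums over its steps. The features are those of the intended statistical analysis, and the algorithm need not use them.

A \emph{data set} $D$ is a finite multiset of observations, and $D+z$ denotes $D$ with $z$ added. For a function $g$ of one observation, write $g(D)=\sum_{z\in D}g(z)$. Given $\eps\in(0,1]$, set
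\begin{equation}
\label{eq:params}
\gamma=1+d\log(1+T),\qquad \lambda=\frac{\gamma}{\eps^2},\qquad M=\lceil4\lambda\gamma\rceil,\qquad h=\lfloor T/M\rfloor .
\end{equation}
We assume that $T$ is known and that $M\le T$. The \emph{information} in $D$, and the \emph{gain} from one more observation, are
\begin{equation}
\label{eq:ell}
\ell(D)=\log\det\Big(I+\frac{\Phi(D)}{\lambda}\Big)+\frac{|D|}{T},\qquad \delta(z\mid D)=\ell(D+z)-\ell(D).
\end{equation}
If $\Phi(z)=xx^\top$, the gain is $1/T+\log\{1+x^\top(\lambda I+\Phi(D))^{-1}x\}$, which is essentially the leverage of $x$. Lemma~\ref{lem:matrix} shows that the gain always lies in $[0,2/\lambda]$. Algorithm~\ref{algo:main} turns a base algorithm $\Alg$ into a new algorithm $\Stab$.

\begin{algorithm}[ht]
\caption{Stabilization by random restarts}
\label{algo:main}
\begin{algorithmic}[1]
\REQUIRE a base algorithm $\Alg$ for horizon $h$
\STATE Set $D=\emptyset$.
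\FOR{$k=1,\dots,M$}
\STATE Start a fresh copy of $\Alg$, with no access to earlier data.
\FOR{$i=1,\dots,h$}
\STATE Play the decision of this copy, and give it the resulting observation $Z$.
\STATE Compute $\delta=\delta(Z\mid D)$, then add $Z$ to $D$.
\STATE With probability $\lambda\delta/2$, interrupt the run and leave the inner loop.
\ENDFOR
\ENDFOR
\STATE Let $N=|D|$. In each of the remaining $T-N$ rounds, play a decision drawn independently and uniformly from $\pi_1,\dots,\pi_N$.
\end{algorithmic}
\end{algorithm}

We call rounds $1,\dots,N$ the first stage. The second stage only serves to bring the number of rounds to exactly $T$.

\subsection{Stability in finite samples}

\begin{definition}
\label{def:stable}
An algorithm is $(\eps,\lambda)$-\emph{stable} in the environment $P$ if, for every unit vector $u$, there is a non-random number $v$ such that
\[
\Prob\big(\,|\log(\lambda+u^\top G_Tu)-v|>\eps\,\big)\le\frac14 .
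\]
\end{definition}

For a coordinate vector $u$ in a multiarmed bandit, this is a finite-sample form of the requirement $n_{a,T}/n_a^\star\pto1$ of~\cite{kz}. The ridge $\lambda$ exempts directions with almost no data. Some exemption is necessary, since no algorithm can stabilize the count of a context that occurs with probability $1/T$. The definition is deliberately weak, which makes the lower bound stronger. Algorithm~\ref{algo:main} satisfies considerably more.

\section{Main results}
\label{sec:main}

Our main theorem makes no assumption on the base algorithm, the rewards or the gaps. Throughout, $c\le 1$ and $C$ denote positive universal constants.

\begin{theorem}
\label{thm:stable}
Let $\eps\le c$, and run Algorithm~\ref{algo:main} with any base algorithm in any environment $P$. There is a non-random distribution $Q$ of a single observation such that the following hold with $G^\star=T\,\E_Q\Phi(Z)$ and $V^\star=\lambda I+G^\star$.
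\begin{itemize}
\item[(a)] Let $u\in\RR^d$, and let $g$ satisfy $|g(z)|\le u^\top\Phi(z)u$ for all $z$. For $1\le s\le c/\eps^2$, with probability at least $1-Ce^{-s}$,
\begin{equation}
\label{eq:scalar}
\Big|\sum_{t=1}^Tg(Z_t)-T\,\E_Q\,g(Z)\Big|\le C\eps\sqrt s\;u^\top V^\star u .
\end{equation}
\item[(b)] For $s\ge1$ with $s+3d\le c/\eps^2$, with probability at least $1-Ce^{-s}$,
\begin{equation}
\label{eq:operator}
\big\|(V^\star)^{-1/2}(\lambda I+G_T)(V^\star)^{-1/2}-I\big\|_{\mathrm{op}}\le C\eps\sqrt{d+s}.
\end{equation}
\item[(c)] The regret satisfies
\begin{equation}
\label{eq:regret}
\Reg_T(\Stab,P)\le5M\,\Reg_h(\Alg,P).
\end{equation}
\end{itemize}
\end{theorem}

Under $Q$, the decision is drawn from a fixed distribution and the outcome is drawn from $P$. Part (a) therefore compares the adaptive experiment with an i.i.d.\ one. The procedure need not know $g$, so the bound also covers Gram matrices weighted by unknown variances. The error is relative. A direction with a polylogarithmic amount of data is as well controlled as a direction with $T$ observations.

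Part (c) holds for any nonnegative cost in place of $\Delta_P$, so bounds on safety violations transfer in the same way. Since $M\le5\gamma^2/\eps^2$, it gives, for any number $\rho\ge0$,
\begin{align*}
\Reg_h(\Alg,P)\le\rho\sqrt h\quad&\Longrightarrow\quad\Reg_T(\Stab,P)\le12\,(\gamma/\eps)\,\rho\sqrt T,\\
\Reg_h(\Alg,P)\le\rho\log h\quad&\Longrightarrow\quad\Reg_T(\Stab,P)\le25\,(\gamma/\eps)^2\rho\log T.
\end{align*}
For example, fix $d$ and take $\eps=1/\log T$. Then linear Thompson sampling~\cite{agrawal}, SquareCB~\cite{squarecb}, UCBVI~\cite{azar} and LSVI-UCB~\cite{jin} all have stable analogues that keep their $\sqrt T$ regret up to logarithmic factors.

\subsection*{Comparison to prior work}

The results of~\cite{kz,hkz,ftw,ltx,hpk,yanzhong,mirror,pk} each concern one family of algorithms in one model. Within those models they can give smaller regret than~\eqref{eq:regret}, and the first four require no change to the algorithm. Theorem~\ref{thm:stable} applies to every algorithm and every model of Section~\ref{sec:setup}, including misspecified ones. We know of no earlier reduction of this kind. In the $\sqrt T$ regime its dependence on $\eps$ agrees with the lower bound of Chen and Lu~\cite{chenlu}.

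Some ingredients of Algorithm~\ref{algo:main} have been used for other purposes. Determinant growth triggers policy updates in~\cite{abbasi}, coins with leverage probabilities are used to sparsify matrices in~\cite{cmp}, and independent copies of a bandit algorithm are used to boost confidence in~\cite{amm}.

\subsection{Statistical inference}

Suppose that each outcome contains $H$ pairs $(x_1,y_1),\dots,(x_H,y_H)$, that $\Phi=\sum_{i\le H}x_ix_i^\top$, and that $y_i=x_i^\top\beta+e_i$. Let $\E_i$ denote expectation given the decision, the first $i-1$ pairs and $x_i$. We assume that, for a constant $B$,
\begin{equation}
\label{eq:noise}
\E_ie_i=0,\qquad B^{-1}\le\sigma_i^2:=\E_ie_i^2\le B,\qquad \E_ie_i^4\le B.
\end{equation}
Bandits have $H=1$. In an MDP, $y_i$ may be a reward or a fixed function of the next state.

List all $HT$ pairs in chronological order as $(x_j,y_j)$. For a nonzero $a\in\RR^d$, define the least squares estimator and its sandwich variance by
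\[
\hat\beta=G_T^{-1}\sum_jx_jy_j,\qquad \widehat W=\sum_j(y_j-x_j^\top\hat\beta)^2x_jx_j^\top,\qquad \hat\sigma_a^2=a^\top G_T^{-1}\widehat WG_T^{-1}a .
\]
Let $z_{1-\alpha/2}$ be the standard normal quantile. Let $\mathcal C_{a,\alpha}$ be the interval $a^\top\hat\beta\pm z_{1-\alpha/2}\hat\sigma_a$ if $\lmin(G_T)\ge\lambda$, and the whole real line otherwise.

\begin{theorem}
\label{thm:CI}
Fix $d,H,B$ and $\alpha\in(0,1)$, and assume~\eqref{eq:noise}. Collect the data by Algorithm~\ref{algo:main}, with $\eps\to0$ as $T\to\infty$. The base algorithm, the environment and the vector $a$ may all depend on $T$. Then
\[
\liminf_{T\to\infty}\Prob(a^\top\beta\in\mathcal C_{a,\alpha})\ge1-\alpha .
\]
Suppose in addition that, for a fixed $c_1>0$, the Gram matrix $G^{\mathrm{base}}$ of one complete run of $\Alg$ satisfies
\begin{equation}
\label{eq:ident}
\Prob\big(\lmin(G^{\mathrm{base}})\ge c_1\big)\ge3/4 .
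\end{equation}
Then $\Prob(\lmin(G_T)\ge\lambda)\to1$,
\[
(G^\star)^{-1/2}G_T(G^\star)^{-1/2}\pto I,\qquad \frac{a^\top(\hat\beta-\beta)}{\hat\sigma_a}\dto\mathcal N(0,1),
\]
and the coverage probability converges to $1-\alpha$.
\end{theorem}

Because arbitrary sequences are allowed, the conclusions are uniform over algorithms and environments. Condition~\eqref{eq:ident} does not even require the base algorithm to estimate $\beta$ consistently. In a multiarmed bandit it holds as soon as each arm is pulled once, and then the ridge disappears and every arm is stable in the exact sense of~\cite{kz}.

\subsubsection*{Reproducibility without a model}

If a normal pivot were the only goal, one could collect a held-out sample and condition on everything before it. The design would remain random, and under misspecification so would the quantity being estimated. Stability makes both non-random.

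\begin{corollary}
\label{cor:misspec}
Suppose that each outcome contains a pair $(x,y)\in\RR^{d-1}\times\RR$ with $\|x\|^2+y^2\le1$ and an otherwise arbitrary law. Run Algorithm~\ref{algo:main} with $\Phi=(x,y)(x,y)^\top$. Let $\hat\beta_\lambda$ minimize $\sum_t(y_t-x_t^\top b)^2+\lambda\|b\|^2$ over $b$, and let $\beta^\star$ minimize the non-random function $T\,\E_Q(y-x^\top b)^2+\lambda\|b\|^2$. For $\eps$ and $s$ as in Theorem~\ref{thm:stable}(b), with probability at least $1-Ce^{-s}$,
\[
(\hat\beta_\lambda-\beta^\star)^\top\,\E_Q[xx^\top]\,(\hat\beta_\lambda-\beta^\star)\le C\eps^2(d+s).
\]
\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\section{Can we pay less for stability?}
\label{sec:lower}

The copies in Algorithm~\ref{algo:main} do not share what they learn, so the factor $M\asymp d^2\log^2T/\eps^2$ may look like an artifact of the construction. The next theorem shows that no method can avoid it in general. In this section $\lambda$ is a free parameter.

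\begin{theorem}
\label{thm:lower}
There are universal constants $c,T_0>0$ with the following property. Let
\begin{equation}
\label{eq:range}
T\ge T_0,\qquad d\ge2,\qquad 0<\eps\le1,\qquad d/\eps\le T^{1/50},
\end{equation}
and let $r,\lambda\in[1,\sqrt T]$. There is a problem with finitely many decisions, observed rewards in $[0,1]$ and a map $\Phi$ depending only on the decision, together with a class $\mathcal P$ of environments, such that:
\begin{itemize}
\item[(a)] some algorithm has regret at most $2r$ in every $P\in\mathcal P$, at every horizon;
\item[(b)] every algorithm $\Alg'$ that is $(\eps,\lambda)$-stable in every $P\in\mathcal P$ satisfies
\[
\sup_{P\in\mathcal P}\Reg_T(\Alg',P)\ge c\,r\,\frac{d^2\log^2T}{\eps^2}.
\]
\end{itemize}
\end{theorem}

\subsubsection*{The price of stability}

For a class of environments with positive and finite minimax regret, divide the minimax regret among $(\eps,\lambda)$-stable algorithms by the unrestricted minimax regret. Let $\mathrm{Price}(T,d,\eps,\lambda)$ be the supremum of this ratio over all problems with $d$ features and all such classes. Theorems~\ref{thm:stable} and~\ref{thm:lower} determine it up to constants.

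\begin{corollary}
\label{cor:price}
There are universal constants $c,C,T_0$ such that, under~\eqref{eq:range} and for $C\gamma/\eps^2\le\lambda\le\sqrt T$,
\[
c\,\frac{d^2\log^2T}{\eps^2}\;\le\;\mathrm{Price}(T,d,\eps,\lambda)\;\le\;C\,\frac{d^2\log^2T}{\eps^2}.
\]
\end{corollary}

\subsubsection*{Comment on the parameter $r$}

The freedom to choose $r$ shows that~\eqref{eq:regret} is sharp at every regret level up to $\sqrt T$. For instance, with $r=\sqrt h$ the base algorithm has regret at most $2\sqrt h$, while every stable algorithm has worst-case regret of order at least $(\gamma/\eps)\sqrt T$.

\subsubsection*{Comment on the square}

In the class $\mathcal P$, moving one Bernoulli parameter from $0$ to $1$ forces $d-1$ pull counts to grow by a power of $T$, \emph{one after another}. On the logarithmic scale, the design must travel a distance of order $d\log T$. A stable algorithm has to locate itself on this path to within $\eps$. It must therefore estimate the parameter to within about $\eps/(d\log T)$, which takes about $(d\log T/\eps)^2$ samples. An unstable algorithm needs only one.

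\section{Proofs of Theorems}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:stable}}

We use two elementary lemmas, proved in Appendix~\ref{app:lemmas}.

\begin{lemma}
\label{lem:matrix}
Let $D\subset D'$ be data sets, $z$ an observation and $u$ a unit vector. Then
\begin{gather}
0\le\delta(z\mid D')\le\delta(z\mid D)\le2/\lambda,\label{eq:submod}\\
\log\frac{\lambda+u^\top\Phi(D')u}{\lambda+u^\top\Phi(D)u}\le\ell(D')-\ell(D).\label{eq:direction}
\end{gather}
Moreover, $\ell(D)\le\gamma$ whenever $|D|\le T$.
\end{lemma}

\begin{lemma}
\label{lem:mart}
Let $\xi_1,\dots,\xi_n\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$, and let $m_t=\E[\xi_t\mid\mathcal F_{t-1}]$. For $\theta\in(0,1]$, $s>0$ and either choice of sign,
\[
\Prob\Big(\pm\sum_t(\xi_t-m_t)>\theta\sum_tm_t+\frac s\theta\Big)\le e^{-s}.
\]
\end{lemma}

\subsubsection{Proof idea}

Generate in advance $M$ independent complete runs of $\Alg$, each of length $h$, and independent uniform variables for the coins in line 7. Each copy sees only its own history. Hence revealing each run up to its interruption reproduces the law of the first stage. The data sets after successive runs,
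\[
\emptyset=D_0\subset D_1\subset\dots\subset D_M,
\]
form a Markov chain, and $N=|D_M|\le Mh\le T$.

This chain has two properties. Starting from a larger data set, a run lasts longer, so inclusion is preserved. Yet the longer run gains \emph{no more} information on average. Together these imply that an information gap between two data sets cannot grow in expectation. This is a stochastic version of the observation of Crandall and Tartar~\cite{ct} that an order-preserving map with a conserved integral is nonexpansive. Concentration then follows from a standard martingale argument, as for Markov chains of nonnegative curvature~\cite{ollivier}.

Call a real function $f$ of a data set \emph{controlled} if
\begin{equation}
\label{eq:controlled}
|f(D')-f(D)|\le\ell(D')-\ell(D)\qquad\text{for all } D\subset D'.
\end{equation}

\subsubsection{One run does not amplify differences}

Let $(\tilde Z_1,\dots,\tilde Z_h)$ be a complete run and $U_1,\dots,U_h$ its coins. For any starting data set $D$, put
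\[
\delta_i(D)=\delta(\tilde Z_i\mid D+\tilde Z_1+\dots+\tilde Z_{i-1}),\qquad \tau(D)=\min\{i\le h:U_i\le\lambda\delta_i(D)/2\},
\]
with $\min\emptyset=\infty$. The data set after the run is
\[
X(D)=D+\tilde Z_1+\dots+\tilde Z_{\tau(D)\wedge h},
\]
and the transition operator of the chain is $\Kop f(D)=\E f(X(D))$.

Let $D\subset D'$, and use the same run and the same coins for both. By~\eqref{eq:submod}, $\delta_i(D')\le\delta_i(D)$ for every $i$. Therefore
\begin{equation}
\label{eq:order}
\tau(D)\le\tau(D')\qquad\text{and}\qquad X(D)\subset X(D').
\end{equation}
Next, $U_i$ is independent of the run and of the earlier coins, so
\[
\Prob(\tau(D)=i)=\frac\lambda2\,\E\big[\delta_i(D)\mathbf 1\{\tau(D)\ge i\}\big].
\]
Summing over $i\le h$ gives the exact identity
\begin{equation}
\label{eq:conserve}
\E\,\ell(X(D))-\ell(D)=\frac2\lambda\,\Prob(\tau(D)\le h).
\end{equation}
If $f$ is controlled, then~\eqref{eq:order} and~\eqref{eq:conserve} yield
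\begin{align*}
|\Kop f(D')-\Kop f(D)|&\le\E\big[\ell(X(D'))-\ell(X(D))\big]\\
&=\ell(D')-\ell(D)+\frac2\lambda\big\{\Prob(\tau(D')\le h)-\Prob(\tau(D)\le h)\big\}\\
&\le\ell(D')-\ell(D).
\end{align*}
Thus $\Kop f$ is controlled. By induction, so is $\Kop^jf$ for every $j$.

\subsubsection{Concentration of controlled functions}

We claim that every controlled $f$ satisfies
\begin{equation}
\label{eq:mgf}
\E\exp\big\{\theta\,(f(D_M)-\E f(D_M))\big\}\le\exp(120\,\eps^2\theta^2)\qquad\text{for } |\theta|\le\lambda/4 .
\end{equation}

We first bound the gain of one run. Put $\eta=2/\lambda$, condition on the complete run, and fix $b\ge0$. Each $\delta_i(D)$ is at most $\eta$. If $\ell(X(D))-\ell(D)>\eta(1+b)$, the run must therefore survive the coin at the first index $j$ for which $\sum_{i\le j}\delta_i(D)>\eta b$. This has probability $\prod_{i\le j}(1-\delta_i(D)/\eta)\le e^{-b}$. Hence $\ell(X(D))-\ell(D)$ is stochastically dominated by $\eta(1+\Xi)$, where $\Xi$ is a standard exponential variable.

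Now consider the martingale $F_k=\Kop^{M-k}f(D_k)$, which goes from $F_0=\E f(D_M)$ to $F_M=f(D_M)$. Its increments are $F_k-F_{k-1}=\chi_k-\E[\chi_k\mid D_{k-1}]$, where
\[
\chi_k=\Kop^{M-k}f(D_k)-\Kop^{M-k}f(D_{k-1}).
\]
Since $\Kop^{M-k}f$ is controlled and $D_{k-1}\subset D_k$, we have $|\chi_k|\le\ell(D_k)-\ell(D_{k-1})$. Put $\nu=|\theta|\eta\le1/2$. The inequalities $\log y\le y-1$ and $e^y-1-y\le e^{|y|}-1-|y|$ give
\begin{align*}
\log\E\big[e^{\theta(F_k-F_{k-1})}\mid D_{k-1}\big]&\le\E\big[e^{\theta\chi_k}-1-\theta\chi_k\mid D_{k-1}\big]\\
&\le\E\big[e^{\nu(1+\Xi)}-1-\nu(1+\Xi)\big]=\frac{e^\nu}{1-\nu}-1-2\nu\le6\nu^2 .
\end{align*}
The last step holds because the Taylor coefficients of $e^\nu/(1-\nu)$ are at most $e$. Since $M\le5\lambda\gamma$, summing over $k$ gives $6M\nu^2\le120\,\theta^2\gamma/\lambda$, which proves~\eqref{eq:mgf}.

Markov's inequality with $\theta=\pm\sqrt s/(4\eps)$ now gives
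\begin{equation}
\label{eq:tail}
\Prob\big(|f(D_M)-\E f(D_M)|>34\,\eps\sqrt s\big)\le2e^{-s}\qquad\text{for } 0<s\le\eps^{-2}.
\end{equation}

\subsubsection{Length of the first stage and proof of (c)}

Let $J$ be the number of interruptions, and condition on all $M$ complete runs. By Lemma~\ref{lem:matrix}, the interruption probabilities of the coins actually tossed add up to $\lambda\ell(D_M)/2\le\lambda\gamma/2\le M/8$. Lemma~\ref{lem:mart} with $\theta=1$ and $s=M/4$ gives
\begin{equation}
\label{eq:J}
\Prob(J>M/2\mid\text{complete runs})\le e^{-M/4}.
\end{equation}
If $J\le M/2$, then $N\ge Mh/2\ge T/4$. Also $M/4\ge\lambda\gamma\ge\max(\eps^{-2},\log T)$. For $c$ small enough it follows that
\begin{equation}
\label{eq:N}
\E N\ge T/5,\qquad \E[T/N\mid\text{complete runs}]\le4+Te^{-M/4}\le5 .
\end{equation}

Let $\Sigma$ be the sum of the gaps of all $Mh$ decisions in the complete runs, so that $\E\Sigma=M\Reg_h(\Alg,P)$. Given the first stage, the expected sum of the gaps over all $T$ rounds is $(T/N)\sum_{t\le N}\Delta_P(\pi_t)$, which is at most $(T/N)\Sigma$. Since $\Sigma$ is a function of the complete runs,~\eqref{eq:N} proves~\eqref{eq:regret}.

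\subsubsection{Sums over the first stage}

Define $Q$ by
\[
\E_Q\,g(Z)=\frac{\E\,g(D_M)}{\E N}\qquad\text{for all bounded } g.
\]
The event $\{t\le N\}$ is determined before round $t$. Hence, under $Q$, the conditional law of the outcome given the decision is $P$.

To prove (a), we may assume that $\|u\|=1$. Treating the positive and negative parts separately, we may also assume that $g\ge0$. Write
\[
\phi(z)=u^\top\Phi(z)u,\qquad \omega=\eps\sqrt s,\qquad v=\lambda+\E\phi(D_M).
\]
Then $0\le g\le\phi\le1$, $\omega\le\sqrt c$ and $v\le u^\top V^\star u$.

Put $\Psi(D)=\lambda+\phi(D)+g(D)$. For $D\subset D'$,
\[
1\le\frac{\Psi(D')}{\Psi(D)}\le1+2\,\frac{\phi(D')-\phi(D)}{\lambda+\phi(D)}\le\Big(\frac{\lambda+\phi(D')}{\lambda+\phi(D)}\Big)^2 .
\]
By~\eqref{eq:direction}, the function $\frac12\log\Psi$ is controlled. We have $\lambda\ge8$ when $c$ is small. Jensen's inequality and~\eqref{eq:mgf} with $\theta=2$ then give
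\[
0\le\log\E\Psi(D_M)-\E\log\Psi(D_M)\le480\,\eps^2 .
\]
Combine this with~\eqref{eq:tail} and the bound $\E\Psi(D_M)\le2v$. We get $|\Psi(D_M)-\E\Psi(D_M)|\le C\omega v$ with probability at least $1-2e^{-s}$. The same holds with $g$ replaced by $0$, and subtracting the two statements controls $g(D_M)$.

The function $|D|/T$ is also controlled. By~\eqref{eq:tail} and~\eqref{eq:J}, with probability at least $1-7e^{-s}$,
\begin{equation}
\label{eq:stageone}
|g(D_M)-\E g(D_M)|\le C\omega v,\qquad |N-\E N|\le34\,\omega T,\qquad N\ge T/4 .
\end{equation}
On this event $g(D_M)\le2v$, provided $c$ is small. Using $\E N\ge T/5$ and $\E g(D_M)\le v$, we also have
\begin{equation}
\label{eq:scaled}
\Big|\frac TN\,g(D_M)-T\,\E_Q\,g(Z)\Big|\le\frac TN\,|g(D_M)-\E g(D_M)|+\frac{T\,|N-\E N|}{N\,\E N}\,v\le C\omega v .
\end{equation}

\subsubsection{The second stage and proof of (a)}

Let $\bar g(\pi)=\int g(\pi,y)P(dy\mid\pi)$ and $A=\sum_{t\le N}\bar g(\pi_t)$. We use Lemma~\ref{lem:mart} twice with $\theta=\omega$, noting that $s/\omega=\omega/\eps^2\le\omega\lambda$.

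First apply it to $g(Z_t)\mathbf 1\{t\le N\}$, conditioning at each step on the past and on $\pi_t$. Then apply it to the second stage, conditionally on the first. There the observations are i.i.d., and $g(Z_t)$ has mean $A/N$. With probability at least $1-4e^{-s}$,
\[
|g(D_M)-A|\le\omega(A+\lambda),\qquad \Big|\sum_{t>N}g(Z_t)-\frac{T-N}{N}A\Big|\le\omega\Big(\frac{T-N}{N}A+\lambda\Big).
\]
Intersect this event with~\eqref{eq:stageone}. Then $(T-N)/N\le3$. Since $\omega\le1/2$, we also have $A\le2g(D_M)+\lambda\le5v$. Therefore
\[
\Big|\sum_{t=1}^Tg(Z_t)-\frac TN\,g(D_M)\Big|\le\omega(3A+\lambda)+3\omega(A+\lambda)\le34\,\omega v .
\]
Together with~\eqref{eq:scaled}, this proves~\eqref{eq:scalar}.

\subsubsection{Proof of (b)}

The unit sphere has a $1/4$-net with at most $9^d\le e^{3d}$ points, and the operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net~\cite[Chapter 4]{vershynin}. For each point $w$ of the net, apply (a) with $u=(V^\star)^{-1/2}w$, with $g=u^\top\Phi u$, and with $s+3d$ in place of $s$. Since $u^\top V^\star u=1$, a union bound gives~\eqref{eq:operator}. \qed

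\subsection{Proof of Theorem~\ref{thm:CI}}

By passing to subsequences, we may assume that one of the following two cases holds for all $T$.

\subsubsection{The case $\lmin(G^\star)<\lambda/2$}

Let $u$ be a unit eigenvector of $G^\star$ for its smallest eigenvalue. Theorem~\ref{thm:stable}(a) gives $u^\top G_Tu\le\lambda/2+o_p(\lambda)$. With probability tending to one, $\lmin(G_T)<\lambda$ and the interval is the whole line. The coverage therefore tends to one.

This case cannot occur under~\eqref{eq:ident}. Indeed, with probability tending to one, at least $5M/8$ of the complete runs have a Gram matrix with smallest eigenvalue at least $c_1$. By~\eqref{eq:J}, with probability tending to one, at most $M/2$ runs are interrupted. On these two events, $\lmin(G_T)\ge c_1M/8\ge c_1\lambda\gamma/2$. Since $\gamma\to\infty$, we get $\Prob(\lmin(G_T)\ge\lambda)\to1$.

\subsubsection{The case $\lmin(G^\star)\ge\lambda/2$}

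Put $\Gamma=(G^\star)^{-1/2}$. Then $V^\star\preceq3G^\star$, and $\|\Gamma x_j\|^2\le2/\lambda\to0$ for all $j$. The matrix $W(z)=\sum_{i\le H}\sigma_i^2x_ix_i^\top$ is a function of one observation, and $B^{-1}\Phi\preceq W\preceq B\Phi$. Let
\[
W_T=\sum_tW(Z_t),\qquad \Omega=T\,\Gamma\,\E_Q[W(Z)]\,\Gamma .
\]
The eigenvalues of $\Omega$ lie in $[B^{-1},B]$. For a fixed vector $w$, apply Theorem~\ref{thm:stable}(a) with $u=\Gamma w$, once to $g=u^\top\Phi u$ and once to $g=u^\top Wu/B$. Polarization gives
\begin{equation}
\label{eq:twograms}
\Gamma G_T\Gamma\pto I,\qquad \Gamma W_T\Gamma-\Omega\pto0 .
\end{equation}
In particular,
\begin{equation}
\label{eq:fourth}
\sum_j\|\Gamma x_j\|^4\le\frac2\lambda\tr(\Gamma G_T\Gamma)\pto0 .
\end{equation}

Let $S_T=\sum_jx_je_j$, and let $w=w_T$ be any non-random unit vector. Then $w^\top\Gamma S_T$ is a sum of martingale differences. By~\eqref{eq:twograms}, their conditional variances add up to $w^\top\Omega w+o_p(1)$. By~\eqref{eq:noise} and~\eqref{eq:fourth}, their conditional fourth moments add up to $o_p(1)$, which implies the conditional Lindeberg condition. The martingale central limit theorem~\cite[Corollary 3.1]{hallheyde} gives
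\begin{equation}
\label{eq:clt}
\frac{w^\top\Gamma S_T}{\sqrt{w^\top\Omega w}}\dto\mathcal N(0,1).
\end{equation}
Hence $\Gamma S_T=O_p(1)$, and $\Gamma^{-1}(\hat\beta-\beta)=(\Gamma G_T\Gamma)^{-1}\Gamma S_T=\Gamma S_T+o_p(1)$.

We turn to the variance estimator. Each entry of $\sum_j(e_j^2-\sigma_j^2)\Gamma x_jx_j^\top\Gamma$ is a martingale with predictable variation at most $B\sum_j\|\Gamma x_j\|^4=o_p(1)$. By Lenglart's inequality, each entry is $o_p(1)$. Next,
\[
\rho_T:=\max_j|x_j^\top(\hat\beta-\beta)|\le\sqrt{2/\lambda}\,\|\Gamma^{-1}(\hat\beta-\beta)\|=o_p(1).
\]
Replacing the errors by the residuals changes $\sum_je_j^2\Gamma x_jx_j^\top\Gamma$, in norm, by at most
\[
\rho_T\sum_j(1+e_j^2+\rho_T)\|\Gamma x_j\|^2=o_p(1).
\]
Thus $\Gamma\widehat W\Gamma=\Omega+o_p(1)$.

Finally, take $w=\Gamma a/\|\Gamma a\|$. Since $G_T^{-1}=\Gamma(\Gamma G_T\Gamma)^{-1}\Gamma$, we obtain
\[
\frac{a^\top(\hat\beta-\beta)}{\|\Gamma a\|}=w^\top\Gamma S_T+o_p(1),\qquad \frac{\hat\sigma_a^2}{\|\Gamma a\|^2}=w^\top\Omega w+o_p(1).
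\]
By~\eqref{eq:clt}, the studentized statistic is asymptotically standard normal. Replacing the Wald interval by the whole line can only increase coverage. Under~\eqref{eq:ident}, that replacement has vanishing probability. This proves all the claims. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The class is a version of the combination lock familiar from RL lower bounds. As in~\cite{chenlu}, we use the fact that a stable allocation cannot change much between two environments that are hard to distinguish.

\subsubsection{The class of environments}

Put $L=\log T$, $p=T^{-0.9}$, $\zeta=rp/d\le1$ and $S=T^3+T$. There are $d$ doors. A decision is either a \emph{query}, or a pair $(j,\kappa)\in[d]\times[S]$, which means trying key $\kappa$ at door $j$. A query has $\Phi=0$. For $(j,\kappa)$, the matrix $\Phi$ is the projection on the $j$th coordinate. So $G_T=\mathrm{diag}(n_1,\dots,n_d)$, where $n_j$ counts the rounds spent at door $j$.

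An environment is specified by a number $q\in[0,1]$ and the correct keys $\kappa_1,\dots,\kappa_d\in[S]$. An outcome consists of a deterministic reward and possibly an announcement of a door and its correct key:
\begin{center}
\begin{tabular}{lll}
decision & reward & announcement\\ \hline
query & $0$ & $\kappa_1$ with probability $q/r$, or $\kappa_d$ with probability $(1-q)/r$\\
$(j,\kappa)$, $\kappa\ne\kappa_j$ & $0$ & none\\
$(j,\kappa_j)$, $j<d$ & $1-\zeta$ & $\kappa_{j+1}$ with probability $p$\\
$(d,\kappa_d)$ & $1$ & none
\end{tabular}
\end{center}
The gap of a decision is one minus its reward.

For part (a), query until a key is announced, and from then on play the most recently announced key. The queries cost $r$ in expectation. The doors before the last cost at most $(d-1)\zeta/p\le r$.

For part (b), put $R=c\,rd^2L^2/\eps^2$ with $c=10^{-5}$. By~\eqref{eq:range}, $R\le T^{0.54}L^2$. Suppose, for a contradiction, that some algorithm is $(\eps,\lambda)$-stable and has regret at most $R$ in every environment of the class. Let $m$ be the smallest even integer larger than $\pi\sqrt{2R/r}$, and put
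\[
q_i=\sin^2\Big(\frac{\pi i}{2m}\Big),\qquad i=0,\dots,m .
\]
Throughout, $T_0$ is taken sufficiently large. In particular, $m+1\le T$.

\subsubsection{Fixing the keys}

Say that a \emph{guess} occurs if the algorithm plays some $(j,\kappa_j)$ before $\kappa_j$ has been announced. Draw the keys independently and uniformly. Until the first guess, an unannounced key is conditionally uniform on the values not yet tried at its door. For each $q$, a guess therefore has probability at most $T/(S-T)=T^{-2}$. Summing over the grid shows that there is one choice of keys for which a guess has probability at most $1/T$ at every $q_i$. Fix these keys, and let $\Prob_i$ be the law of the experiment at $q_i$.

Let $\mathcal E$ be the event that all of the following hold:
\begin{itemize}
\item no guess occurs;
\item wrong keys are played fewer than $T^{0.6}/6$ times;
\item no door makes an announcement during the first $3T^{0.8}$ plays of its correct key.
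\end{itemize}
A wrong key has gap one, so Markov's inequality and a union bound give
\[
\Prob_i(\mathcal E^c)\le\frac1T+\frac{6R}{T^{0.6}}+3dT^{0.8}p\le\frac18 .
\]
For large $T$ we have $\lambda+T^{0.6}/6<T^{0.6}/e$. Hence, on $\mathcal E$,
\begin{align}
\kappa_j\text{ is never announced}\quad&\Longrightarrow\quad\log(\lambda+n_j)<0.6L-1,\label{eq:locked}\\
\log(\lambda+n_j)\le0.8L+1\quad&\Longrightarrow\quad\text{door } j\text{ announces nothing}.\label{eq:silent}
\end{align}
By stability, there are numbers $v_j(i)$ such that the event $\mathcal S_{j,i}=\{|\log(\lambda+n_j)-v_j(i)|\le\eps\}$ has $\Prob_i$-probability at least $3/4$.

\subsubsection{The counts change slowly}

We claim that
\begin{equation}
\label{eq:slow}
|v_j(i+1)-v_j(i)|\le2\eps\qquad\text{for all } j \text{ and all } i<m .
\end{equation}
Write two neighboring grid points as $q=\sin^2\vartheta$ and $q'=\sin^2\vartheta'$, where $\vartheta'$ is the angle nearer to $\pi/4$. Since $m$ is even, the two angles lie on the same side of $\pi/4$, and so $\sin(\vartheta+\vartheta')\le\sin2\vartheta'$. The Bernoulli divergence therefore satisfies
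\[
\mathrm{kl}(q,q')\le\frac{(q-q')^2}{q'(1-q')}=\frac{4\sin^2(\vartheta-\vartheta')\sin^2(\vartheta+\vartheta')}{\sin^22\vartheta'}\le\frac{\pi^2}{m^2}.
\]

Only the outcome of a query depends on $q$, and one query contributes divergence $\mathrm{kl}(q,q')/r$. A query has gap one, so the expected number of queries is at most $R$. By the chain rule, the divergence between the two experiments is at most $\pi^2R/(rm^2)<1/2$. Pinsker's inequality shows that their total variation distance is less than $1/2$. Thus $\Prob_i(\mathcal S_{j,i+1})>1/4$. The events $\mathcal S_{j,i}$ and $\mathcal S_{j,i+1}$ must then intersect, which proves~\eqref{eq:slow}.

\subsubsection{The counts grow one at a time}

We establish three facts.
\begin{itemize}
\item[(i)] $v_1(0)<0.6L$.

At $q=0$ the key $\kappa_1$ is never announced. Apply~\eqref{eq:locked} on $\mathcal E\cap\mathcal S_{1,0}$, which has positive probability, and recall that $\eps\le1$.

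\item[(ii)] For $j\le d-2$, if $v_j(i)\le0.8L$ then $v_{j+1}(i)<0.6L$.

The event $\mathcal E\cap\mathcal S_{j,i}\cap\mathcal S_{j+1,i}$ has positive probability. On it, door $j$ announces nothing, by~\eqref{eq:silent}. This door is the only source of $\kappa_{j+1}$, so~\eqref{eq:locked} applies to door $j+1$.

\item[(iii)] $v_{d-1}(m)>0.8L$.

At $q=1$ the only source of $\kappa_d$ is door $d-1$. If the claim fails, then on $\mathcal E\cap\mathcal S_{d-1,m}$ the key $\kappa_d$ is neither announced nor guessed, and every round has gap at least $\zeta$. This event has probability above $1/2$, so the regret is at least $T\zeta/2=rT^{0.1}/(2d)$. That exceeds $R$, because $d^3/\eps^2\le T^{0.06}$.
\end{itemize}

By (iii) and the contrapositive of (ii), $v_j(m)>0.8L$ for every $j\le d-1$. Let $i_j$ be the first index $i$ with $v_j(i)>0.8L$. By (i) and~\eqref{eq:slow}, $i_1\ge0.1L/\eps$. For $j\le d-2$, fact (ii) gives $v_{j+1}(i)<0.6L$ for all $i\le i_j-1$, and then~\eqref{eq:slow} gives $i_{j+1}\ge i_j-1+0.1L/\eps$. Therefore
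\[
m\ge i_{d-1}\ge(d-1)\Big(\frac{0.1L}{\eps}-1\Big)\ge\frac{dL}{40\,\eps}.
\]
But the definition of $m$ gives $m\le\pi\sqrt{2c}\,dL/\eps+2<dL/(40\eps)$ for large $T$. This contradiction proves (b). \qed

\section{Discussion}
\label{sec:discussion}

Stability has so far been established for particular update rules. The results here show that it can be imposed on any algorithm, with no knowledge of how that algorithm works, and that its worst-case price is of order $d^2\log^2T/\eps^2$. For a fixed number of features, any regret rate that is attainable at all is attainable by a stable experiment, up to logarithmic factors.

The lower bound is a worst case over problems. Particular models can be stabilized more cheaply, as UCB itself shows, and we have not tried to optimize the constants. It would be useful to identify the structural property of a model that determines its own price. Our procedure also needs a known horizon and an environment that does not change between rounds. Finally, Theorem~\ref{thm:lower} does not cover the weaker requirement that the design be non-random given an external seed. That requirement lies between stability and the mere validity of Wald intervals, and its price may be much smaller.

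\appendix

\section{Proofs of Corollaries}
\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:misspec}}

Let $V=\lambda I+G_T$, and let $\omega$ be the right side of~\eqref{eq:operator}. By decreasing $c$, we may assume that $\omega\le1/2$. Put $u_b=(-b,1)$. Up to an additive constant, the two criteria are $u_b^\top Vu_b$ and $u_b^\top V^\star u_b$.

The vector $w=u_{\hat\beta_\lambda}-u_{\beta^\star}$ has last coordinate zero. The first-order conditions therefore give $w^\top Vu_{\hat\beta_\lambda}=0$ and $w^\top V^\star u_{\beta^\star}=0$. Write $\|w\|_\star^2=w^\top V^\star w$. On the event~\eqref{eq:operator},
\[
(1-\omega)\|w\|_\star^2\le w^\top Vw=-w^\top(V-V^\star)u_{\beta^\star}\le\omega\|w\|_\star\|u_{\beta^\star}\|_\star .
\]
Moreover, $\|u_{\beta^\star}\|_\star^2\le\|u_0\|_\star^2\le T+\lambda\le2T$. Hence $\|w\|_\star^2\le8\omega^2T$. The quantity in the corollary is at most $\|w\|_\star^2/T$, which proves the claim. \qed

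\subsection{Proof of Corollary~\ref{cor:price}}

The lower bound is Theorem~\ref{thm:lower} with $r=1$. The minimax regret of that class is positive, because no first decision is optimal in all of its environments.

For the upper bound, take any algorithm for horizon $T$, and use its first $h$ rounds as the base algorithm. Gaps are nonnegative, so this truncation does not increase the regret. Run Algorithm~\ref{algo:main} with accuracy $\eps/C_0$, for a large universal constant $C_0$. The condition $M\le T$ follows from~\eqref{eq:range} when $T_0$ is large. By~\eqref{eq:regret}, the regret in each environment grows by a factor of at most $25C_0^2\gamma^2/\eps^2$.

Now apply Theorem~\ref{thm:stable}(a) with $g=u^\top\Phi u$ and a constant $s$ for which $Ce^{-s}\le1/4$. For $C_0$ large enough, it shows that the new algorithm is $(\eps,\lambda_0)$-stable with $\lambda_0=C_0^2\gamma/\eps^2$. It is then $(\eps,\lambda)$-stable for every $\lambda\ge\lambda_0$, because the map $y\mapsto\log(\lambda-\lambda_0+e^y)$ is $1$-Lipschitz. \qed

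\section{Proof of Technical Lemmas}
\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:matrix}}

Let $V=\lambda I+\Phi(D)$ and $V'=\lambda I+\Phi(D')$, so that $\lambda I\preceq V\preceq V'$. We have
\[
\delta(z\mid D)=\log\det\big(I+\Phi(z)^{1/2}V^{-1}\Phi(z)^{1/2}\big)+\frac1T .
\]
This is nonnegative. It does not increase when $V$ is replaced by $V'$, since $(V')^{-1}\preceq V^{-1}$. It is at most $\tr(V^{-1}\Phi(z))+1/T\le1/\lambda+1/T\le2/\lambda$, because $\lambda\le M\le T$. This proves~\eqref{eq:submod}.

All eigenvalues of $V^{-1/2}V'V^{-1/2}$ are at least one, so the largest is at most their product. Hence $u^\top V'u/u^\top Vu\le\det V'/\det V$, which gives~\eqref{eq:direction}.

Finally, if $|D|\le T$, then every eigenvalue of $\Phi(D)/\lambda$ is at most $T$. So $\ell(D)\le d\log(1+T)+1=\gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:mart}}

For $|y|\le1$ we have $e^y\le1+y+y^2$. Since $\xi_t^2\le\xi_t$, it follows that
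\[
\E[e^{\pm\theta\xi_t}\mid\mathcal F_{t-1}]\le1\pm\theta m_t+\theta^2m_t\le\exp(\pm\theta m_t+\theta^2m_t).
\]
Hence $\exp\{\pm\theta\sum_t(\xi_t-m_t)-\theta^2\sum_tm_t\}$ has expectation at most one. The lemma follows from Markov's inequality. \qed

\end{document}
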